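# The Minimax Regret of Nonstochastic Linear Partial Monitoring on Every Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known regret bounds for nonstochastic linear partial monitoring identify the rate in the horizon $T$ when there are finitely many actions, but they can miss the minimax regret by factors polynomial in the dimension. We determine the minimax regret of every globally observable game with a compact action set, a symmetric convex loss space, and noisy observations, against non-oblivious adversaries. Up to a universal constant factor and an additive term that is polylogarithmic in $T$, it equals the usual second-order bound for mirror descent with least-squares loss estimators, optimized over the regularizer. Exploration-by-optimization attains it when run with exponential weights from a suitable log-concave prior. The proof extracts this prior from the value function of the game, using a triangular transport map and the slicing theorem. The result covers linear bandits on an arbitrary action set. As an application, the minimax regret on the Euclidean ball is $\Theta(d\sqrt{T\log T})$, so the logarithm in the classical upper bound is necessary.

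## 1 Introduction

In linear partial monitoring [1, 2], a learner repeatedly picks an action $a$, suffers the hidden loss $\langle\psi_a,\ell_t\rangle$, and observes another linear function $M_a^\top\ell_t$ of the loss vector $\ell_t\in\mathbb R^d$. Linear bandits are the case $M_a=\psi_a$. The central question is how the geometry of the features $\psi_a$ and of the matrices $M_a$ determines the minimax regret.

Di Gennaro, Eldowa, and Cesa-Bianchi [3] studied the nonstochastic problem with $k$ actions. They combined exploration-by-optimization (EXO) [4] with exponential weights and a least-squares estimator. Their bounds depend on $d$, on $\log k$, and on constants measuring the alignment of losses and observations. They left open the treatment of compact action sets, and the characterization of the minimax regret in terms of the instance.

These problems are hardest in combination. On a compact set, $\log k$ becomes $d\log T$, so even a bound that is tight up to powers of $\log k$ leaves a polynomial gap. For linear bandits, the regret is $O(d\sqrt{T\log T})$ on every action set [5], while sharper results have been obtained for particular sets [5, 6, 7].

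With full information there is a general answer: mirror descent with a well-chosen regularizer is nearly minimax optimal for every pair of action and loss sets [8, 9]. We prove a theorem of this kind for partial information.

### 1.1 Contributions

Let $K$ be the convex hull of the features. For a distribution $p$ over actions, put $\psi_p=\mathbb E_{a\sim p}\psi_a$ and $Q(p)=\mathbb E_{a\sim p}M_aM_a^\top$. Theorem 1 shows that the minimax regret is

$$
\inf_F\Big\{\operatorname{osc}F+T\sup_{x\in K}\,\inf_p\Big[\max_{\ell\in\mathcal L}\langle\psi_p-x,\ell\rangle+\operatorname{tr}\big(\nabla^2F(x)^{\dagger}Q(p)^{-1}\big)\Big]\Big\},
$$

up to a universal constant factor and a lower-order additive term. Here $\mathcal L$ is the loss space, $F$ ranges over smooth convex functions on $K$, and $\operatorname{osc}F=\sup F-\inf F$. The constant depends on neither the dimension, the number of actions, nor the alignment constants. The same formula applies to easy games, hard games, and everything in between.

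Theorem 2 shows that the policy of [3] becomes minimax optimal in this sense once its uniform prior over actions is replaced by a suitable log-concave prior on $K$. Between rounds, the policy stores only the sum of its loss estimates.

Lower bounds on regret thereby reduce to calculus on convex functions. In Section 5, a one-dimensional integration gives the rate $d\sqrt{T\log T}$ on the ball. It also shows that the bound $\sqrt{dT\log k}$ is tight for arbitrarily large $k$ in every dimension $d\ge2$.

### 1.2 Additional related works

Lattimore and György [10] showed that EXO with a given potential matches the corresponding information-ratio bound. Our theorem is a converse in the linear setting: some potential on $K$ matches the minimax regret itself. Lattimore [11] characterized the exponent of $T$ for games with finitely many actions. The decision-estimation coefficient gives general upper and lower bounds [12, 13], but they differ by an estimation term such as the logarithm of the number of decisions.

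For stochastic linear bandits, $O(d\sqrt T)$ regret is attainable on every fixed compact action set [14], and a logarithmic factor is needed when action sets change over time [15]. We are not aware of an earlier $d\sqrt{T\log T}$ lower bound for a fixed action set.

Several ingredients are borrowed. The link between continuous exponential weights and mirror descent appears in [16, 17]. Building a convex function from an extremal martingale problem goes back to Pisier [18], and treating a posterior as the state of a repeated game to Aumann and Maschler [19]. Our adversary subtracts the learner's posterior mean from its signal, like the insider of Kyle [20], and is analyzed as in the van Trees inequality. Entropy estimates through triangular maps follow Knothe [21] and Rioul [22]. The constant is dimension-free because of the slicing theorem of Klartag and Lehec [23].

## 2 Preliminaries

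**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for its unit ball. For a matrix $X$, $\|X\|_p$ is the $\ell_p$ (quasi-)norm of its singular values. Thus $\|X\|_1$ is the nuclear norm and $\|X\|_2$ is the Frobenius norm. A distribution $q$ has mean $x_q$ and covariance $\Sigma_q$, and is *isotropic* if these are $0$ and $I$. The letters $c,C$ denote positive universal constants whose values may change.

### 2.1 Problem setting

The action set $\mathcal A$ is a compact metric space, and $a\mapsto(\psi_a,M_a)\in\mathbb R^d\times\mathbb R^{d\times n}$ is continuous. We take $n\le d$; otherwise, replace $d$ by $n$ in (3) below. The set $K=\operatorname{co}\{\psi_a\}$ has dimension $r\ge1$.

The loss space $\mathcal L$ is a symmetric convex body, with norm $\|\cdot\|_{\mathcal L}$ and support function $\sigma_{\mathcal L}$.

In round $t$, the learner picks $A_t$ and the adversary simultaneously picks $\ell_t\in\mathcal L$. Both may randomize and use the history $\mathcal H_{t-1}=(A_s,\phi_s)_{s<t}$. The learner then observes
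$$\phi_t=M_{A_t}^\top\ell_t+\xi_t .$$
The noise coordinates are i.i.d. They are either standard Gaussian or have density $\cos^2(\pi u/2)$ on $[-1,1]$. Both laws are symmetric, with variance at most $1$ and Fisher information at most $10$.

The regret is
$$R_T=\max_{z\in K}\mathbb E\sum_{t=1}^T\langle\psi_{A_t}-z,\ell_t\rangle .$$
Its minimax value is $R_T^*$. Throughout, $T\ge3$.

**Assumption 1.** For all $a,b\in\mathcal A$ and $\ell\in\mathcal L$, we have $|\langle\psi_a-\psi_b,\ell\rangle|\le2$ and $|M_a^\top\ell|\le1$.

**Assumption 2.** For some $\rho\ge1$, we have $\|v\|_{\mathcal L}\le\rho\max_a|M_a^\top v|$ for all $v\in\mathbb R^d$.

Assumption 2 amounts to global observability, the condition that all differences $\psi_a-\psi_b$ lie in the span of the observation matrices. Without that condition the regret is linear. With it, projecting $\mathcal L$ onto the span leaves the game unchanged and makes $\rho$ finite. For finite $\mathcal A$ and the largest $\mathcal L$ permitted by Assumption 1, norm duality gives $\rho=\max\{1,\beta_{\rm glo}/2\}$, where $\beta_{\rm glo}$ is the alignment constant of [3].

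**Noiseless games.** The model of [3] has no external noise, but the adversary can often supply its own. Suppose that $n=1$ and that some $u\in\mathcal L$ satisfies $|M_a^\top u|=1$ for all $a$. Playing $(\ell_t+\xi_tu)/2$ then simulates the game with bounded noise at half the scale. Conversely, the learner can always add noise. The noiseless minimax regret therefore lies between $R_T^*/2$ and $R_T^*$. This covers composite graph feedback and the ill-conditioned observers of [3], as well as linear bandits whose actions have a constant coordinate.

### 2.2 The exploration cost and the main result

For $x\in K$ and $S\succeq0$, define the *exploration cost*
$$
\Lambda(x,S)=\inf_{p:\,Q(p)\succ0}\big\{\sigma_{\mathcal L}(\psi_p-x)+\operatorname{tr}(SQ(p)^{-1})\big\}.\tag{1}
$$
The first term charges for playing $p$ in place of $x$. The second measures the variance of the least-squares estimator in the geometry given by $S$.

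A *regularizer* is a function $F$ that is $C^2$, with positive definite Hessian, on a neighborhood of $K$ in its affine hull. We write $\nabla^2F^\dagger$ for the inverse Hessian, extended by zero on the orthogonal directions. Define
$$
V_T=\inf_{F\text{ regularizer}}\Big\{\operatorname{osc}_KF+T\sup_{x\in K}\Lambda\big(x,\nabla^2F(x)^\dagger\big)\Big\}.\tag{2}
$$
For a sufficiently small universal constant $c_0$, set
$$
\eta=\frac{c_0}{d^5\rho^2\log T},\qquad \Xi=d^6\rho^2\log^2T.\tag{3}
$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$R_T^*\le C\,(V_T+\Xi)\qquad\text{and}\qquad V_T\le C\,(R_T^*+\Xi).$$

In particular, to this accuracy, the minimax regret depends only on $\mathcal L$ and on the convex set of pairs $(\psi_p,Q(p))$.

We work with the dual of (1). A *certificate* is a pair $(\theta,B)\in\mathcal L\times\mathbb R^{d\times r}$. Its *margin* is
$$\mu(x)=\min_{a\in\mathcal A}\big\{\langle\theta,\psi_a-x\rangle-\|B^\top M_a\|_2^2\big\}.$$
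The margin is affine in $x$ and nonpositive on $K$.

**Lemma 1.**

1. *For $R\in\mathbb R^{d\times r}$, $\ \Lambda(x,RR^\top)=\sup_{\theta,B}\{\mu(x)+2\|B^\top R\|_1\}$.*
2. *For $\gamma\ge1$, $\ \Lambda(x,\gamma S)\le\gamma\Lambda(x,S)$. Also, $\Lambda(x,S)\le\Lambda(x',S)+\sigma_{\mathcal L}(x-x')$.*
3. *Some distribution $\pi$ over actions satisfies $\operatorname{tr}(\Sigma_qQ(\pi)^{-1})\le4d\rho^2$ for every distribution $q$ on $K$. Hence $\Lambda(x_q,\eta\Sigma_q)\le3$.*

## 3 Exploration-by-Optimization with a Prior

Let $F$ be a bounded convex function on the relative interior of $K$. It need not be smooth. A *tilt* of $F$ is a distribution on $K$ with density proportional to $\exp(\langle v,z\rangle-\eta F(z))$ for some $v\in\mathbb R^d$. Define
$$\lambda(F)=\sup_{q\text{ tilt of }F}\Lambda(x_q,\eta\Sigma_q).$$

**Algorithm 1** (EXO with prior $e^{-\eta F}$). For $t=1,\dots,T$:

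1. Let $q_t(z)\propto\exp\big(-\eta F(z)-\eta\sum_{s<t}\langle z,\hat\ell_s\rangle\big)$, with mean $x_t$ and covariance $\Sigma_t$.
2. Among distributions $p=(1-1/T)\tilde p+\pi/T$, choose $p_t$ minimizing $\sigma_{\mathcal L}(\psi_p-x_t)+\eta\operatorname{tr}(\Sigma_tQ(p)^{-1})$.
3. Play $A_t\sim p_t$ and set $\hat\ell_t=Q(p_t)^{-1}M_{A_t}\phi_t$.

Up to constants, Step 2 uses the objective of [3]. No constraint on the size of the estimator is needed, because optimality of $p_t$ controls it. Proofs for this section are in Appendix B.

**Proposition 1.** *Algorithm 1 satisfies $R_T\le\operatorname{osc}F+CT\lambda(F)+C\,\Xi$.*

The next result connects this guarantee to $V_T$.

**Proposition 2.**

1. *If $F$ is a regularizer, then $\lambda(F)\le C\sup_{x\in K}\Lambda(x,\nabla^2F(x)^\dagger)$.*
2. *For every bounded convex $F$, $\ V_T\le\operatorname{osc}F+4T\lambda(F)+C\,\Xi$.*

The first part is delicate. The Brascamp–Lieb inequality bounds $\eta\Sigma_q$ by the average of $\nabla^2F^\dagger$ under $q$. This does not suffice, since $\Lambda$ is concave in $S$ and averaging can increase it by a dimension-dependent factor.

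We use the following lemma instead, and it also drives the lower bound. It provides a nearly Gaussian martingale step that moves in prescribed directions while increasing the potential very little. For a bounded function $f$ of $W\sim\mathcal N(0,I_r)$, write
$$f(W)=\bar f+JW+e(W),\qquad \bar f=\mathbb E_Wf(W),\quad J=\mathbb E_W[f(W)W^\top].\tag{4}$$

**Lemma 2.** *Let $\Psi$ be a bounded convex function on a bounded open convex set $\Omega\subset\mathbb R^r$, and suppose that the density proportional to $e^{-\Psi}$ is isotropic. Let $1=w_1\ge\dots\ge w_r\ge0$, $D=\operatorname{diag}(w)$, and $\tau\in(0,1/2]$.*

*There is a random function $f:\mathbb R^r\to\Omega$, independent of $W$ and $\sqrt{2\tau}\operatorname{diam}(\Omega)$-Lipschitz, such that $\mathbb E\bar f=0$ and*

- *(a) $\mathbb E[\Psi(f(W))-\Psi(\bar f)]\le2\tau\operatorname{tr}D$;*
- *(b) $\mathbb E\|DJ\|_{2/3}^{2/3}\ge c_1\tau^{1/3}\operatorname{tr}D$, for a universal $c_1\in(0,1]$;*
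- *(c) $\mathbb E|e(W)|^2\le4\tau^2r$.*

Both (a) and (b) scale with $\operatorname{tr}D$ rather than with the ambient dimension. This is why no dimensional factor is lost.

## 4 Every Game Has an Optimal Prior

**Theorem 2.** *There is a convex function $F^*:K\to[-R_T^*,0]$ with $\lambda(F^*)\le CR_T^*/T$. Consequently, Algorithm 1 run with $F^*$ has regret at most $C(R_T^*+\Xi)$.*

We outline the argument here and give the proofs in Appendix C.

The first step converts a certificate into an adversary. The adversary hides a Gaussian vector $W$ and takes $f(W)$ as the comparator. Its loss vector consists of the offset $\theta/2$, which makes informative actions expensive, and a signal correlated with $W$. The signal is recentered in every round, so that it has mean zero given the learner's history.

**Lemma 3.** *Let $f:\mathbb R^r\to K$ be measurable, with decomposition (4). Let $(\theta,B)$ be a certificate with $\max_a\|B^\top M_a\|_2\le4$, and let $N\ge1$ be an integer. There is an adversary, depending on $W$, against which every learner satisfies $\mathbb E\sum_{t\le N}\langle\psi_{A_t}-f(W),\ell_t\rangle\ge\Gamma$, where*
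$$
\Gamma=\frac N2\mu(\bar f)+\frac{N^{2/3}}9\|B^\top J\|_{2/3}^{2/3}-5d^2\rho^2-\frac N{8\rho}\sqrt{\mathbb E|B^\top e(W)|^2}.
$$

Such blocks can be played one after another, with the comparator following a martingale. The value of the resulting control problem gives the potential.

**Lemma 4.** *There is a convex $F^*:K\to[-R_T^*,0]$ such that, in the setting of Lemma 3, and whenever $f$ takes values in the relative interior of $K$,*
$$\mathbb EF^*(f(W))-F^*(\bar f)\ge\Gamma-NR_T^*/T.$$

Now suppose that some tilt of $F^*$ had exploration cost much larger than $R_T^*/T$. Lemma 1 would supply a certificate. Lemma 2 would then supply a step along which $\Gamma$ is large while $F^*$ barely increases. This contradicts Lemma 4.

*Proof of Theorem 1.* Proposition 1 and Proposition 2(1) give the first inequality. Theorem 2 and Proposition 2(2) give the second. ∎

## 5 Examples

Derivations are in Appendix D.

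**Linear bandits on the ball.** Let $\psi_a=M_a=a$ and $\mathcal L=\mathcal B$.

**Corollary 1.** *Let $d\ge2$ and $0<\varepsilon\le1/8$, and suppose that $(1-\varepsilon)\mathcal B\subseteq K\subseteq\mathcal B$. If $T\ge\max\{Cd^{11},\varepsilon^{-4}\}$, then*
$$R_T^*\ge c\,d\sqrt{T\log(1/\varepsilon)}.$$
*If $\mathcal A=\mathcal B$ and $T\ge Cd^{11}$, then $R_T^*=\Theta(d\sqrt{T\log T})$.*

An $\varepsilon$-net of the sphere can be chosen with $k\le(3/\varepsilon)^d$ points, and for this action set the lower bound is at least $c\sqrt{dT\log k}$. After a constant coordinate is appended to the actions, both lower bounds hold without noise and with losses in $[-1,1]$. Thus the logarithmic factors in the linear bandit bounds of [5, 3] cannot be removed against non-oblivious adversaries.

**Ill-conditioned observers on the ball.** Let $\mathcal A=\mathcal L=\mathcal B$, $\psi_a=a$, and $M_a=Oa$, where $O$ is invertible and $\|O\|_\infty\le1$. Here $\rho=\|O^{-1}\|_\infty$.

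**Corollary 2.** *In this game, $\|O^{-1}\|_1\sqrt T\le V_T\le C\|O^{-1}\|_1\sqrt{T\log T}$.*

The regret is therefore governed by the nuclear norm of $O^{-1}$. A bound of the form $\beta_{\rm glo}\sqrt{dT\log k}$, applied to a net, gives $d\|O^{-1}\|_\infty\sqrt{T\log T}$. This is larger by a factor of order $d$ when a single direction is very poorly observed.

## 6 Limitations and Future Work

Our lower bound uses an adversary that reacts to the past. The upper bound applies to oblivious adversaries too, but we do not know whether it is always tight for them. The characterization also requires noise at least comparable to the signal, whether external or supplied by the adversary. General noiseless vector feedback is not covered.

Some additive term is necessary, as one sees by comparing Corollary 2 with $R_T^*\le2T$ at short horizons. We have not optimized its degree in $d$. Finally, the optimal prior comes from an existence proof. Computing it efficiently for structured action sets remains open.

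## A Auxiliary Results

We use four known facts.

- **(F1) Slicing theorem** [23]. Every isotropic log-concave density on $\mathbb R^j$ is bounded by $C^j$. Its differential entropy is therefore at least $-j\log C$.
- **(F2) Exponential moments** (a consequence of Borell's lemma). If $Y$ is a centered log-concave real random variable with $\operatorname{Var}Y\le c$, then $\log\mathbb Ee^Y\le C\operatorname{Var}Y$.
- **(F3) Weyl and Hölder inequalities** [24]. A triangular matrix satisfies $\|X\|_{2/3}^{2/3}\ge\sum_i|X_{ii}|^{2/3}$. Moreover, $\|XY\|_{2/3}\le\|X\|_1\|Y\|_2$ and $\|XY\|_1\le\|X\|_2\|Y\|_2$.
- **(F4) Kiefer–Wolfowitz condition** (see [3, Appendix B]). A maximizer $\pi$ of $\log\det Q(\cdot)$ satisfies $\operatorname{tr}(M_a^\top Q(\pi)^{-1}M_a)\le d$ for all $a$. This is the first-order optimality condition, so it also holds for compact $\mathcal A$.

**Proof of Lemma 1.** Part 2 is immediate from (1).

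For part 3, take $\pi$ from (F4); Assumption 2 ensures that $Q(\pi)\succ0$. For all $v$,
$$\|v\|_{\mathcal L}^2\le\rho^2\max_a|M_a^\top v|^2\le d\rho^2\,v^\top Q(\pi)v.$$
Every $y\in K-K$ satisfies $\langle y,v\rangle\le2\|v\|_{\mathcal L}$, so $y^\top Q(\pi)^{-1}y\le4d\rho^2$. Averaging over $y=z-x_q$ with $z\sim q$ proves the trace bound. It follows that $\Lambda(x_q,\eta\Sigma_q)\le2+4\eta d\rho^2\le3$.

For part 1, the objective in (1) equals
$$\sup_{\theta,B}\ \mathbb E_{a\sim p}\big[\langle\theta,\psi_a-x\rangle+2\operatorname{tr}(B^\top R)-\|B^\top M_a\|_2^2\big].$$
Allowing singular $Q(p)$ does not change the infimum of this convex function of $p$, since we can mix in a vanishing amount of $\pi$. The expectation is continuous and affine in $p$, which ranges over a compact set, and it is concave in $(\theta,B)$. Sion's theorem therefore exchanges the infimum and the supremum.

Finally, multiplying $B$ on the right by an orthogonal matrix preserves $\mu$, and the best such matrix turns $\operatorname{tr}(B^\top R)$ into $\|B^\top R\|_1$. ∎

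## B Proofs of Section 3

**Proof of Proposition 1.** Replace $\xi_t$ by zero whenever $|\xi_t|^2>C(d+\log T)$. The noise stays centered, with covariance at most $I$. The trajectory changes with probability at most $1/T$, so the regret changes by at most $4$.

Write $Q_t=Q(p_t)$, and let $O_t$ be the optimal value in Step 2. Mixing any distribution with $\pi/T$ shows that $O_t\le2\lambda(F)+2/T$. Choosing $p=\pi$ shows that $O_t\le3$.

Put $v(a)=\|\Sigma_t^{1/2}Q_t^{-1}M_a\|_2^2$, so that $\mathbb E_{p_t}v=\operatorname{tr}(\Sigma_tQ_t^{-1})$. Move $\tilde p$ infinitesimally toward the point mass at $a$. The first term of the objective increases at rate at most $2(1-1/T)$. The second changes at rate $-(1-1/T)\eta(v(a)-\mathbb E_{\tilde p}v)$. Optimality gives
$$\eta v(a)\le2+\eta\,\mathbb E_{\tilde p}v\le2+2O_t\le8 .$$
Hence $\eta^2\hat\ell_t^\top\Sigma_t\hat\ell_t\le8\eta|\phi_t|^2$, which is small enough for (F2) to apply.

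For any distribution $\nu$ with a bounded density on $K$,
$$
\begin{aligned}
\mathrm{KL}(\nu\|q_{t+1})-\mathrm{KL}(\nu\|q_t)
&=\eta\langle x_\nu-x_t,\hat\ell_t\rangle+\log\mathbb E_{z\sim q_t}e^{-\eta\langle z-x_t,\hat\ell_t\rangle}\\
&\le\eta\langle x_\nu-x_t,\hat\ell_t\rangle+C\eta^2\hat\ell_t^\top\Sigma_t\hat\ell_t .
\end{aligned}
$$
Given the past and $\ell_t$, the estimator $\hat\ell_t$ is unbiased. Given also $A_t$, we have $\mathbb E\phi_t\phi_t^\top\preceq2I$. The conditional mean of $\hat\ell_t^\top\Sigma_t\hat\ell_t$ is thus at most $2\operatorname{tr}(\Sigma_tQ_t^{-1})$.

For a comparator $z$, let $\nu$ be uniform on $(1-1/T)z+K/T$. Then
$$\mathrm{KL}(\nu\|q_1)\le r\log T+\eta\operatorname{osc}F,\qquad\sigma_{\mathcal L}(x_\nu-z)\le2/T.\tag{5}$$
Sum over $t$ and use $\langle\psi_{p_t}-x_t,\ell_t\rangle\le\sigma_{\mathcal L}(\psi_{p_t}-x_t)$. This gives
$$R_T\le\operatorname{osc}F+\frac{r\log T}\eta+C\sum_t\mathbb EO_t+6,$$
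and the claim follows from (3). ∎

**Proof of Lemma 2.** Let $q\propto e^{-\Psi}$, and let $H$ denote differential entropy.

*The transport map.* Let $\mathcal T$ be the Knothe–Rosenblatt map from $\mathcal N(0,I_r)$ to $q$. Its $i$-th coordinate depends only on the first $i$ variables. It is increasing and $C^1$ in the $i$-th variable, with derivative $t_i>0$.

The first $j$ coordinates of $\mathcal T$ transport a standard Gaussian to a marginal of $q$, which is isotropic and log-concave. The entropy of this marginal is $\frac j2\log(2\pi e)+\sum_{i\le j}\mathbb E\log t_i$. By (F1),
$$\sum_{i\le j}\mathbb E\log t_i\ge-Cj\qquad(1\le j\le r).\tag{6}$$

*A martingale.* Let $G\sim\mathcal N(0,I_r)$, and let $(X_u)_{u\in[0,1]}$ be an independent Brownian motion in $\mathbb R^r$. Put
$$Z=\mathcal T\big((I-D/2)^{1/2}G+(D/2)^{1/2}X_1\big),\qquad Z_u=\mathbb E[Z\mid G,X_u].$$
Then $Z\sim q$, and $(Z_u)$ is a martingale in $\Omega$. From now on, $t_i$ is evaluated at the same argument as $\mathcal T$.

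The vector $Z_0$ is a triangular function of $G$. By Tonelli's theorem, its $i$-th coordinate is absolutely continuous in $G_i$, with derivative $\sqrt{1-w_i/2}\;\mathbb E[t_i\mid G]>0$. A change of variables and Jensen's inequality give
$$H(Z_0)\ge H(Z)+\tfrac12\sum_i\log(1-w_i/2)\ge H(Z)-\tfrac12\operatorname{tr}D .$$
The distribution $q$ minimizes $\mathbb E\Psi-H$ among distributions on $\Omega$. Therefore
$$\mathbb E\Psi(Z)-\mathbb E\Psi(Z_0)\le H(Z)-H(Z_0)\le\tfrac12\operatorname{tr}D.\tag{7}$$

*One step.* Let $m=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$, and draw $u$ independently and uniformly from $\{0,\tau,\dots,(m-1)\tau\}$. Set
$$\omega=(u,G,X_u),\qquad W=(X_{u+\tau}-X_u)/\sqrt\tau,\qquad f(W)=Z_{u+\tau}.$$
The function $f$ is determined by $\omega$, which is independent of $W$. Also $\bar f=Z_u$, so $\mathbb E\bar f=0$. Since $\mathbb E\Psi(Z_s)$ is nondecreasing in $s$, telescoping and (7) prove (a).

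Given $\omega$, the vector $Z$ is a bounded function of the standard Gaussian $(X_1-X_u)/\sqrt{1-u}$. That Gaussian equals $\kappa W+\sqrt{1-\kappa^2}\,W'$, where $W'$ is an independent standard Gaussian and $\kappa^2=\tau/(1-u)\le2\tau$.

Averaging over $W'$ multiplies the Hermite component of degree $j$ by $\kappa^j$. Thus $\mathbb E|e(W)|^2\le4\tau^2\,\mathbb E|Z|^2=4\tau^2r$, which is (c). Integration by parts in $W'$ gives the Lipschitz bound, because $\kappa^2/(1-\kappa^2)=\tau/(1-u-\tau)\le2\tau$.

Finally, $f_i$ depends only on $W_1,\dots,W_i$, so $J$ is triangular. Gaussian integration by parts gives $J_{ii}=\sqrt{\tau w_i/2}\;\mathbb E[t_i\mid\omega]$. By (F3) and Jensen's inequality,
$$\mathbb E\|DJ\|_{2/3}^{2/3}\ge(\tau/2)^{1/3}\sum_iw_i\beta_i,\qquad\beta_i=\exp\big(\tfrac23\mathbb E\log t_i\big).$$
By (6) and the AM–GM inequality, $\sum_{i\le j}\beta_i\ge cj$ for every $j$. The weights $w_i$ are nonincreasing, so summation by parts gives $\sum_iw_i\beta_i\ge c\operatorname{tr}D$. This proves (b). ∎

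**Adapted coordinates.** We use the following construction twice. Let $q$ be a tilt of $F$, with mean $x$ and covariance $RR^\top$, where $R\in\mathbb R^{d\times r}$. Let $(\theta,B)$ be a certificate with $B^\top R\ne0$.

Multiplying $B$ and $R$ on the right by orthogonal matrices, we can arrange that
$$B^\top R=bD,\qquad b>0,$$
with $D$ as in Lemma 2. In the coordinates $z=x+Ry$, the distribution $q$ is isotropic, and its potential $\Psi(y)$ is $\eta F(x+Ry)$ plus an affine function. We apply Lemma 2 to this $\Psi$ and write $\bar z=x+R\bar f$. Since $\mu$ is affine, $\mathbb E\mu(\bar z)=\mu(x)$.

**Proof of Proposition 2.** *Part 1.* Let $\lambda=\sup_z\Lambda(z,\nabla^2F(z)^\dagger)$. Fix a tilt and a certificate with $B^\top R\neq0$, pass to adapted coordinates, and put $E=\nabla^2\Psi(\bar f)$.

The Hessian of $\Psi$ is bounded and uniformly continuous, and $f$ is $O(\sqrt\tau)$-Lipschitz. Also, $e(W)$ is uncorrelated with $W$. Taylor's theorem therefore gives, as $\tau\to0$,
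$$\mathbb E[\Psi(f(W))-\Psi(\bar f)]\ge\tfrac12\mathbb E\|E^{1/2}J\|_2^2-o(\tau).$$
By (a), $\mathbb E\|E^{1/2}J\|_2^2\le5\tau\operatorname{tr}D$ for small $\tau$. Combining (b), (F3), and Hölder's inequality,
$$c_1\tau^{1/3}\operatorname{tr}D\le\big(\mathbb E\|DE^{-1/2}\|_1\big)^{2/3}(5\tau\operatorname{tr}D)^{1/3}.$$
Thus $\mathbb E\|DE^{-1/2}\|_1\ge c_2\operatorname{tr}D$, where $c_2=c_1^{3/2}/\sqrt5$.

We have $\nabla^2F(\bar z)^\dagger=\eta RE^{-1}R^\top$. Applying Lemma 1 at $\bar z$ and averaging,
$$\lambda\ge\mathbb E\big[\mu(\bar z)+2\sqrt\eta\,b\|DE^{-1/2}\|_1\big]\ge\mu(x)+2c_2\sqrt\eta\,\|B^\top R\|_1 .$$
The outer inequality also holds when $B^\top R=0$, since $\mu(x)\le0$. Taking the supremum over certificates gives $\Lambda(x,c_2^2\eta\Sigma_q)\le\lambda$. Hence $\lambda(F)\le\lambda/c_2^2$.

*Part 2.* Let $q_1\propto e^{-\eta F}$. On the relative interior of $K$, define
$$\tilde F(x)=\eta^{-1}\min\{\mathrm{KL}(\nu\|q_1):x_\nu=x\}\ge0 .$$
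By the usual duality for exponential families, the minimizer is the tilt $q$ with mean $x$. The function $\tilde F$ is smooth, with $\nabla^2\tilde F(x)^\dagger=\eta\Sigma_q$.

Let $x_0$ be the centroid of $K$ and put $\hat F(z)=\tilde F((1-1/T)z+x_0/T)$. This is a regularizer. By (5), $\operatorname{osc}_K\hat F\le\operatorname{osc}F+(r\log T)/\eta$. By Lemma 1(2), $\Lambda(z,\nabla^2\hat F(z)^\dagger)\le4\lambda(F)+2/T$. Substituting $\hat F$ in (2) completes the proof. ∎

## C Proofs of Section 4

**Proof of Lemma 3.** By the singular value decomposition, we may rotate $W$ so that $B^\top JW=\sum_is_iW_iu_i$, where $s_i\ge0$ and $(u_i)$ is an orthonormal basis of $\mathbb R^r$. Set
$$\bar y=\frac1{16\rho\sqrt r},\qquad y_i=\min\{(20Ns_i)^{-1/3},\bar y\}.$$
The adversary plays
$$\ell_t=\frac\theta2-Bv_t,\qquad v_t=\sum_iy_i(\sin W_i-m_{t,i})u_i,\qquad m_{t,i}=\mathbb E[\sin W_i\mid\mathcal H_{t-1}].$$
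The functions $m_{t,i}$ are defined recursively by Bayes' rule. The learner's action probabilities cancel in that rule, so the adversary does not depend on the learner's policy.

We have $|v_t|\le1/(8\rho)$. Assumption 2 then gives $\|Bv_t\|_{\mathcal L}\le1/2$, so $\ell_t\in\mathcal L$.

Given $\mathcal H_{t-1}$, the vector $v_t$ is centered and independent of $A_t$. Hence
$$
\mathbb E\langle\psi_{A_t}-f(W),\ell_t\rangle
=\tfrac12\mathbb E\langle\theta,\psi_{A_t}-\bar f\rangle+\sum_is_iy_i\,\mathbb E[W_i(\sin W_i-m_{t,i})]+\mathbb E\langle B^\top e(W),v_t\rangle .\tag{8}
$$
The last term is at least $-\sqrt{\mathbb E|B^\top e(W)|^2}/(8\rho)$.

We next bound what the learner knows about $W_i$. Let $g$ be the noise density, which is $C^1$. The derivative in $W_i$ of the log-likelihood of $\mathcal H_{t-1}$ is
$$S_i=y_i\cos(W_i)\sum_{s<t}\big\langle M_{A_s}^\top Bu_i,\nabla\log g(\xi_s)\big\rangle .$$
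Given $W$, the summands are martingale differences. Therefore
$$\mathbb ES_i^2\le I_i:=10\,y_i^2\;\mathbb E\sum_{s\le N}|M_{A_s}^\top Bu_i|^2 .$$
Apply Gaussian integration by parts to $\mathbb E[m_{t,i}\mid W]$, and use $|m_{t,i}|\le1$. This yields
$$\mathbb E[W_im_{t,i}]=\mathbb E[m_{t,i}S_i]\le\sqrt{I_i}\le\tfrac14+I_i .$$
Since $\mathbb E[W_i\sin W_i]=e^{-1/2}$, the middle term of (8) is at least $\sum_is_iy_i(\frac13-I_i)$.

The choice of $y_i$ ensures $10Ns_iy_i^3\le1/2$, so
$$N\sum_is_iy_iI_i\le\tfrac12\,\mathbb E\sum_{t\le N}\|B^\top M_{A_t}\|_2^2 .$$
Now sum (8) over $t\le N$. The offset terms minus this information cost total at least $N\mu(\bar f)/2$, by the definition of the margin.

It remains to bound $\frac N3\sum_is_iy_i$. Whichever term attains the minimum defining $y_i$,
$$Ns_iy_i\ge20^{-1/3}(Ns_i)^{2/3}-\frac1{20\bar y^2}.$$
Consequently $\frac N3\sum_is_iy_i\ge\frac19N^{2/3}\|B^\top J\|_{2/3}^{2/3}-5d^2\rho^2$. ∎

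**Proof of Lemma 4.** Put $\lambda^*=R_T^*/T$. A *plan from $x$* is a random triple, drawn before play, consisting of a comparator $z\in K$ with $\mathbb Ez=x$, a bounded integer $N'\ge0$, and an adversary. Define
$$U(x)=\sup_{\text{plans from }x}\ \inf_{\text{learners}}\ \mathbb E\sum_{t\le N'}\big(\langle\psi_{A_t}-z,\ell_t\rangle-\lambda^*\big),\qquad F^*=-U.$$
Taking $N'=0$ shows that $U\ge0$. Mixing plans shows that $U$ is concave.

To bound $U$ from above, let the learner restart an $\epsilon$-minimax policy every $T$ rounds. For each realization of the triple, its expected regret against $z$ is at most $\lceil N'/T\rceil(R_T^*+\epsilon)$. An incomplete final segment is covered by extending it with zero losses. Letting $\epsilon\to0$ gives $U\le R_T^*$.

Now take $f$ as in the statement. Let $f_j(W)$ be conditional expectations of $f(W)$ on finite partitions, chosen to converge to $f(W)$ in $L^1$. Consider this plan from $\bar f$: draw $W$, run the adversary of Lemma 3 for $N$ rounds, and continue with an $\epsilon$-optimal plan from $f_j(W)$, drawn with fresh randomness. The comparator $z$ is that of the continuation.

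Given $W$ and the first $N$ rounds, $z$ has mean $f_j(W)$. The expected regret in those rounds is therefore at least $\Gamma-o(1)$ as $j\to\infty$, uniformly over learners. Under the same conditioning, the learner's subsequent behavior is a policy facing the continuation plan. It follows that
$$U(\bar f)\ge\Gamma-o(1)-N\lambda^*+\mathbb EU(f_j(W))-\epsilon .$$
The function $U$ is concave and is continuous on the relative interior of $K$. Jensen's inequality gives $\mathbb EU(f_j(W))\ge\mathbb EU(f(W))$. Let $j\to\infty$ and $\epsilon\to0$. ∎

**Proof of Theorem 2.** Take $F^*$ from Lemma 4 and let $\lambda^*=R_T^*/T$. Fix a universal $\alpha\in(0,1)$ with $c_1\alpha^{-2/3}\ge54$. Choose $c_0$ in (3) so that $\eta\le\alpha^2/(22d^5\rho^2)$.

*Choosing a certificate.* Fix a tilt of $F^*$ with mean $x$ and covariance $RR^\top$, and let
$$\Lambda_0=\Lambda(x,\alpha^2\eta RR^\top)\in(0,3].$$
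By Lemma 1, some certificate satisfies
$$\mu(x)+2g\ge\Lambda_0/2,\qquad\text{where } g=\alpha\sqrt\eta\,\|B^\top R\|_1 .$$
Applying the same certificate to $4\alpha^2\eta RR^\top$ gives $\mu(x)+4g\le4\Lambda_0$. Together with $\mu(x)\le0$, these inequalities imply
$$\Lambda_0/4\le g\le6,\qquad\mu(x)\ge-2g,\qquad\mu(x)\ge-3\Lambda_0\ge-9 .$$
In particular, $\|B^\top M_a\|_2^2\le2+9<16$ for all $a$, as Lemma 3 requires.

*Choosing a block.* Pass to adapted coordinates, so that $g=\alpha\sqrt\eta\,b\operatorname{tr}D$. Set
$$N=\lceil5d^2\rho^2/g\rceil,\qquad\tau=\alpha Nb\,\eta^{3/2}=\frac{\eta Ng}{\operatorname{tr}D}.$$
Since $Ng\le11d^2\rho^2$ and $\operatorname{tr}D\ge1$, we have $\tau\le11\eta d^2\rho^2\le1/2$.

Take $f$ from Lemma 2. Apply Lemma 4 to each realization of $x+Rf$, and average. Using (a), (b), and (c), we obtain
$$
\frac{2\tau\operatorname{tr}D}{\eta}\ \ge\ \frac N2\mu(x)+\frac{c_1}9(Nb)^{2/3}\tau^{1/3}\operatorname{tr}D-5d^2\rho^2-\frac{Nb\tau\sqrt r}{4\rho}-N\lambda^* .\tag{9}
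$$

*Comparing the terms.* The left side of (9) equals $2Ng$. On the right:

- The first term is at least $-Ng$.
- The second equals $\frac{c_1}9\alpha^{-2/3}Ng\ge6Ng$.
- The third is at least $-Ng$, by the choice of $N$.
- The fourth is at least $-Ng$, because $b\le g/(\alpha\sqrt\eta)$ gives
$$\frac{b\tau\sqrt r}{4\rho}\le g\,\frac{11\sqrt\eta\,d^{5/2}\rho}{4\alpha}\le g .$$

Thus $2Ng\ge3Ng-N\lambda^*$, that is, $g\le\lambda^*$. By Lemma 1(2),
$$\Lambda(x,\eta RR^\top)\le\Lambda_0/\alpha^2\le4\lambda^*/\alpha^2 .$$
The tilt was arbitrary, so $\lambda(F^*)\le CR_T^*/T$. The regret bound follows from Proposition 1. ∎

## D Examples – Continued

**Proof of Corollary 2.** Write $\nu=\|O^{-1}\|_1$.

For the lower bound, let $F$ be a regularizer with oscillation $\Delta>0$. The function $F(x)-2\Delta|x|^2$ attains its maximum over $\mathcal B$ at an interior point, where $\nabla^2F\preceq4\Delta I$. For every $p$, (F3) gives
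$$\nu^2\le\|O^{-1}Q(p)^{1/2}\|_2^2\operatorname{tr}Q(p)^{-1}=\mathbb E_p|a|^2\cdot\operatorname{tr}Q(p)^{-1}\le\operatorname{tr}Q(p)^{-1}.$$
The objective in (2) is therefore at least $\Delta+T\nu^2/(4\Delta)\ge\nu\sqrt T$.

For the upper bound, let $o_i$ and $v_i$ be the singular values and right singular vectors of $O$. Let $p_0$ play each of $\pm v_i$ with probability $1/(2\nu o_i)$. Then $\psi_{p_0}=0$ and $\operatorname{tr}Q(p_0)^{-1}=\nu^2$.

Take $F(x)=-\gamma\log(1+1/T-|x|^2)$, whose oscillation is $\gamma\log(T+1)$. At a point $x$, put $\delta=\max\{1-|x|,1/T\}$, so that $\nabla^2F(x)^{-1}\preceq\frac{3\delta}{2\gamma}I$. Playing $p_0$ with probability $\delta$, and $x/|x|$ otherwise, shows that
$$\Lambda(x,\nabla^2F(x)^{-1})\le\frac1T+\frac{3\nu^2}{2\gamma}.$$
Choose $\gamma=\nu\sqrt{T/\log T}$. ∎

**Proof of Corollary 1.** Let $F$ be a regularizer and put $\lambda=\sup_x\Lambda(x,\nabla^2F(x)^{-1})>0$. If $\lambda\ge\varepsilon$, then
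$$T\lambda\ge T^{3/4}\ge d\sqrt{T\log(1/\varepsilon)}.$$

Suppose instead that $\lambda<\varepsilon$. The function $m(s)=\max_{|x|=s}F(x)$ is Lipschitz on $[1/2,1-\varepsilon]$. Fix an interior point $s$ where it is differentiable. Let $x$ attain the maximum, and let $P$ be the projection onto $x^\perp$.

The radial derivative of $F$ at $x$ equals $m'(s)$. The second-order condition for a maximum on the sphere gives $P\nabla^2F(x)P\preceq(m'(s)/s)P$. Hence $m'(s)>0$ and
$$\nabla^2F(x)^{-1}\succeq\frac s{m'(s)}P .$$

Fix $\lambda'>\lambda$, and take $p$ whose objective value in (1) at $(x,\nabla^2F(x)^{-1})$ is at most $\lambda'$. Then $|\psi_p-x|\le\lambda'$. All actions lie in $\mathcal B$, so
$$\operatorname{tr}(PQ(p))=\mathbb E_p|Pa|^2\le2\,\mathbb E_p[1-\langle a,x/s\rangle]\le2(1-s+\lambda').$$
By the Cauchy–Schwarz inequality, $\operatorname{tr}(PQ(p))\operatorname{tr}(PQ(p)^{-1})\ge(d-1)^2$. Combining these estimates and letting $\lambda'\downarrow\lambda$,
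$$m'(s)\ge\frac{(d-1)^2}{4\lambda(1-s+\lambda)} .$$
Integrating over $s\in[1/2,1-\varepsilon]$,
$$\operatorname{osc}_KF\ge\frac{(d-1)^2}{4\lambda}\log\frac{1/2+\lambda}{\varepsilon+\lambda}\ge\frac{(d-1)^2}{12\lambda}\log\frac1\varepsilon .$$

In both cases, $\operatorname{osc}_KF+T\lambda\ge c\,d\sqrt{T\log(1/\varepsilon)}$. Here $\rho\le2$, so the condition $T\ge Cd^{11}$ makes the additive term in Theorem 1 a small fraction of this quantity. This proves the first claim.

For $\mathcal A=\mathcal B$, take $\varepsilon=T^{-1/4}$. The matching upper bound follows from Theorem 1 and Corollary 2 with $O=I$. ∎
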